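# Do generalized Lyapunov conditions for $k$-contraction imply a constant compound metric?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-contraction of a nonlinear system can be certified by a constant quadratic metric for the additive compound of its Jacobian. It can also be certified by two generalized Lyapunov inequalities with constant $n\times n$ matrices, which bound an expansion rate $\mu_0>0$ and a contraction rate $\mu_1<0$. We ask when the second certificate forces the first to exist. The generalized Lyapunov test only needs $|\mu_1|/\mu_0>k-1$. For $k=2$, we prove that the least ratio which guarantees a constant compound metric for all systems of dimension $n$ is of order exactly $(n/\log n)^2$. For $k\ge3$ and $n\ge k+9$, no ratio is enough. The proofs reduce the question to a symmetric interpolation problem for Pick functions.

*Index Terms:* Contraction analysis, compound matrices, linear matrix inequalities, Pick functions.

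## I. Introduction

A system is $k$-contractive when its flow shrinks $k$-dimensional volumes exponentially. The classical test, which goes back to [2], [3], is a linear matrix inequality (LMI) for a constant metric on the $\binom nk$-dimensional compound space. Cecilia, Zoboli, Astolfi, Serres and Andrieu [1] proposed a compound-free test with one positive definite and one indefinite $n\times n$ matrix, in the line of [4], [5]. Versions for partially linear systems appear in [6], and different compound-free conditions in [7].

It is natural to regard the smaller test as a cheap way to satisfy the larger one. For linear systems it does imply the compound LMI, while the Rössler system satisfies the compound LMI and fails the smaller test [1, Section IV-D]. Whether the implication persists for nonlinear systems does not seem to have been examined.

Existing converse results do not decide this. State-dependent metrics characterize volume contraction on compact forward invariant sets that are the closure of their interior [8], but they need not be constant. Stable switched systems may lack a common quadratic Lyapunov function [9], but the systems considered here already have a certificate made of two quadratic forms. If both forms were definite, the interpolation theory of quadratic norms [10], [11] would merge them into one compound metric without loss. We show that indefiniteness changes this completely.

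Section II defines the fraction $\theta\in[0,1]$ of the gap $\mu_0-\mu_1$ that a constant compound metric can retain. Section III states the results and Section IV gives an example in $\mathbb R^3$. The proofs are in Sections V–VII and the Appendix.

*Contribution:*

- We show that $\theta=1$ exactly when the positive generalized eigenvalues of the two matrices coincide.
- For $k\ge3$ and $n\ge k+9$, we construct a pair of matrices with $\theta=0$.
- For $k=2$, we show that the worst value of $\theta$ has order $(\log n/n)^2$.
- We realize these obstructions by smooth autonomous systems. Hence neither test contains the other.

*Notation:* $A^{[k]}$ and $A^{(k)}$ are the additive and multiplicative compounds. They act on $\bigwedge^k\mathbb R^n$, whose standard basis is indexed by the $k$-subsets of $\{1,\dots,n\}$. Inertia lists the numbers of negative, zero and positive eigenvalues. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The imaginary unit is $\mathrm i$.

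## II. Preliminaries on the two tests

### A. Sufficient conditions for $k$-contraction

Let $2\le k\le n$. Consider a smooth system $\dot x=f(x)$ in $\mathbb R^n$, with Jacobian $J(x)$ and a forward invariant set $\mathcal S$. By [1, Theorem 2], it is $k$-contractive on $\mathcal S$ if there are $Q\succ0$ and $\eta>0$ with

$$QJ(x)^{[k]}+(J(x)^{[k]})^\top Q\preceq-\eta I,\qquad x\in\mathcal S.\tag{1}$$

For compact $\mathcal S$, [1, Theorem 5] gives the same conclusion if $(k-1)\mu_0+\mu_1<0$ and

$$J(x)^\top P_i+P_iJ(x)\prec2\mu_iP_i,\qquad i=0,1,\quad x\in\mathcal S,\tag{2}$$

where $P_0\succ0$ and the symmetric matrix $P_1$ has inertia $(k-1,0,n-k+1)$.

We assume $\mu_0>0>\mu_1$, since $\mu_0\le0$ already gives ordinary contraction. After a linear change of coordinates, $P_0=I$ and $P_1=P=\operatorname{diag}(p_1,\dots,p_n)$. The $p_i$ are the eigenvalues of $P_0^{-1}P_1$, and we call them *nodes*. Exactly $k-1$ nodes are negative.

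Inequalities (2) always provide a non-quadratic Lyapunov function for volumes. For $\Psi\in\mathbb R^{n\times k}$ of rank $k$, set

$$V(\Psi)=\det(\Psi^\top\Psi)\max_{0\ne v\in\operatorname{range}\Psi}\frac{v^\top Pv}{|v|^2}.$$

**Proposition 1.** *The maximum above lies between the smallest and the largest positive node. If (2) holds and $\dot\Psi=J(x(t))\Psi$ along a trajectory in $\mathcal S$, then*
$$V(\Psi(t))\le e^{2((k-1)\mu_0+\mu_1)t}\,V(\Psi(0)),\qquad t\ge0 .$$

The proof, a minimax argument in the spirit of [4], is in Appendix A. It does not use compactness, which confirms the conjecture in [1, Section IV-B]. Our question is how well a quadratic form on $\bigwedge^k\mathbb R^n$ can replace $V$.

### B. The quadratic margin

Put $A=(J-\mu_0I)/(\mu_0-\mu_1)$ and

$$X(A)=-\tfrac12(A+A^\top),\qquad Y(A)=-\tfrac12(A^\top P+PA)-P .$$

Then (2) reads $X(A)\succ0$, $Y(A)\succ0$. These inequalities hold for the diagonal matrix with entries $-1/2$ at negative nodes and $-2$ at positive nodes. Their solutions are therefore dense in the convex set

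$$\mathcal A(P)=\{A: X(A)\succeq0,\ Y(A)\succeq0\}.$$

**Definition 1 (Quadratic margin).** A matrix $Q\succ0$ has *margin* $\theta$ if

$$QA^{[k]}+(A^{[k]})^\top Q\preceq-2\theta Q\qquad\text{for all }A\in\mathcal A(P).\tag{3}$$

The supremum of the margins is denoted by $\theta(P)$. Its infimum over all $P$ of inertia $(k-1,0,n-k+1)$ is denoted by $\theta_{n,k}$.

A margin $\theta$ certifies the volume growth rate $k\mu_0-\theta(\mu_0-\mu_1)$. Thus $\theta=1$ recovers the rate of Proposition 1, while $\theta=0$ gives only what $P_0$ gives alone.

We always have $0\le\theta(P)\le1$. For the lower bound take $Q=I$. For the upper bound take $A$ diagonal, with entries $0$ at negative nodes and $-1$ at positive nodes.

The margin also decides the case in which $Q$ may depend on the system.

**Proposition 2.** *Fix $P$ and $\mu_0>0>\mu_1$.*

1. *If $k\mu_0\le\theta(P)(\mu_0-\mu_1)$, every smooth system satisfying (2) on a compact set $\mathcal S$ satisfies (1) for some $Q\succ0$ and $\eta>0$.*
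2. *Otherwise, some smooth globally Lipschitz system satisfies (2) on $\mathbb R^n$ and has a forward invariant closed ball on which (1) has no solution $Q\succ0$, even with $\eta=0$.*

The proof is in Appendix B.

## III. Main results

We first identify the pairs for which nothing is lost.

**Theorem 1.** *We have $\theta(P)=1$ if and only if all positive nodes are equal. In that case $Q=I$ has margin $1$.*

The proof is in Section V-C. Thus, for $k<n$, a generic pair loses part of its rate. The loss can be total.

**Theorem 2.** *For every $k\ge3$ and $n\ge k+9$, there is a matrix $P$ of inertia $(k-1,0,n-k+1)$ with $\theta(P)=0$. For $k=3$ and $n=12$, one can take the nodes*
$$-1,\quad -a,\quad 3^j,\quad 0.99\cdot3^j\qquad(j=-2,\dots,2),$$
*with any $a\ne1$ sufficiently close to $1$.*

The proof is in Section VI. For areas, some margin always survives.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$,*
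$$c\Big(\frac{\log n}{n}\Big)^2\le\theta_{n,2}\le C\Big(\frac{\log n}{n}\Big)^2 .$$

The proof is in Section VII. Combining these theorems with Proposition 2 answers the question in the title.

**Corollary 1.** *Let $\mu_0>0>\mu_1$ and $R=|\mu_1|/\mu_0$. Inequalities (2) imply feasibility of (1), for all $P_0,P_1$ and all smooth systems on compact forward invariant sets in $\mathbb R^n$, if and only if $(1+R)\theta_{n,k}\ge k$. For $k=2$, the least such $R$ has order $(n/\log n)^2$. For $k\ge3$ and $n\ge k+9$, there is no such $R$.*

**Remark 1.** The loss is caused by the negative nodes. If $P$ were positive definite, inequality (5) below with $g(x)=x^{1/k}$ would show that $Q=(P^{1/k})^{(k)}$ satisfies (3) with $\theta=1$.

## IV. Illustration

The two tests already separate for $n=3$ and $k=2$. Let $P=\operatorname{diag}(-3,1,9)$. One checks directly that $\mathcal A(P)$ contains

$$\begin{bmatrix}0&0&0\\0&-1&9/4\\0&-1/4&-1\end{bmatrix},\quad
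\begin{bmatrix}0&3&0\\-3&-13&0\\0&0&-1\end{bmatrix},\quad
\begin{bmatrix}0&0&3\\0&-1&0\\-3&0&-13\end{bmatrix}.$$

Suppose $\theta(P)\ge9/10$. By Lemma 1 below, some $Q=\operatorname{diag}(q_{12},q_{13},q_{23})$ has margin $9/10$.

For the first matrix, a $2\times2$ minor of (3) gives $(9-r)^2/64\le r/100$ with $r=q_{13}/q_{12}$. Hence $r>81/16$. The other two matrices give $9(1-r')^2/4\le1.31\,r'$ for $r'=q_{23}/q_{13}$ and for $r'=q_{23}/q_{12}$. Both ratios then lie in $(4/9,9/4)$, so $r<81/16$, a contradiction.

By Proposition 2, there is a smooth system in $\mathbb R^3$ that passes the test of [1] with $\mu_0=9$ and $\mu_1=-11$, and fails (1). Lemma 1 also gives $\theta_{n,k}<9/10$ whenever $2\le k<n$.

## V. Reduction to scalar interpolation

### A. Preliminary results

**Lemma 1.**

1. *A nonzero $Q\succeq0$ satisfying (3) is positive definite.*
2. *The margin $\theta(P)$ is attained by a diagonal $Q$.*
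3. *Adding a positive node does not increase $\theta(P)$. Neither does adding a negative node and replacing $k$ by $k+1$.*

*Proof.* 1) If $Q\xi=0$, the semidefinite form in (3) vanishes at $\xi$, so $QA^{[k]}\xi=0$. Since $\mathcal A(P)$ spans all matrices, $\ker Q$ is invariant under every additive compound. Diagonal matrices force it to be spanned by basis vectors, and matrix units connect all basis vectors. Hence $\ker Q=\{0\}$.

2) Attainment follows from item 1 and compactness of $\{Q\succeq0:\operatorname{tr}Q=1\}$. The set $\mathcal A(P)$ is invariant under conjugation by diagonal sign matrices $D$. Averaging $D^{(k)}QD^{(k)}$ over them gives the diagonal part of $Q$.

3) For a new positive node, apply (3) to $A\oplus(-1)$ and restrict to $\bigwedge^k\mathbb R^n$. For a new negative node, use $A\oplus0$ and restrict to $(\bigwedge^k\mathbb R^n)\wedge e_{n+1}$. ∎

Let $\mathcal P$ be the cone of Pick functions

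$$g(x)=c_0+c_1x+\int_{(0,\infty)}\frac{x}{x+t}\,d\nu(t),\qquad c_0,c_1\ge0,\quad\nu\ge0,\quad\int\frac{d\nu(t)}{1+t}<\infty .$$

We call $g$ *regular* at $p\neq0$ if $-p\notin\operatorname{supp}\nu$. We will use three elementary facts.

- On $(0,\infty)$, $g$ is concave and $0\le xg'(x)\le g(x)$. Equality on the right forces $g=c_1x$.
- At a regular negative point, $g'\ge0$. Equality forces $g$ to be constant.
- A linear inequality between finitely many values and derivatives of $g$ at regular points need only be checked for $g_t(x)=x/(x+t)$. Indeed, $1$ and $x$ are limits of $g_t$ and $tg_t$.

This cone describes the exact quadratic interpolation norms between two definite forms [10]. See [11] for an account that includes functions of two variables. The next two lemmas adapt that circle of ideas to indefinite forms and exterior powers.

Both rest on the identity

$$-\tfrac12(A^\top G+GA)=GX(A)G+t\,R_tY(A)R_t+Pg_t'(P),\tag{4}$$

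where $R_t=(P+tI)^{-1}$ and $G=g_t(P)$. To verify it, multiply on both sides by $P+tI$. Consequently, if $g\in\mathcal P$ is regular at all nodes, then

$$\tfrac12\big(A^\top g(P)+g(P)A\big)\preceq-Pg'(P),\qquad A\in\mathcal A(P).\tag{5}$$

### B. Necessary and sufficient interpolation conditions

**Lemma 2.** *Let $k<n$, let the nodes be distinct, and let $Q=\operatorname{diag}(q_{\mathsf J})$ have margin $\theta$. Let $\mathsf I$ be a $k$-subset with complement $\mathsf F$, and write $\mathsf I[a\to i]=(\mathsf I\setminus\{a\})\cup\{i\}$. Then there are rational functions $g_a\in\mathcal P$, $a\in\mathsf I$, with $g_a$ regular at $p_a$, such that*

$$g_a(p_i)=q_{\mathsf I[a\to i]}\quad(i\in\mathsf F\cup\{a\}),\qquad\sum_{a\in\mathsf I}p_ag_a'(p_a)\ge\theta q_{\mathsf I}.$$

*Proof. Step 1: duality.* Let $\mathcal C_a$ be the cone of pairs $\big((g(p_i))_{i\in\mathsf F\cup\{a\}},z\big)$, where $g\in\mathcal P$ is rational and regular at $p_a$, and $z\le p_ag'(p_a)$. It is generated by $(0,-1)$ and the data of $1$, $x$ and $g_t$ for $t\ne-p_a$.

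The normalized generators form a compact set. Their limits as $t\to0$, as $t\to\infty$ and, if $p_a<0$, as $t\to-p_a$ are again generators. No convex combination of them vanishes, as the coordinates in $\mathsf F$ show. Thus $\mathcal C_a$ is closed.

Call a vector $c^a$ *admissible* if $\sum_ic_i^ag(p_i)\ge p_ag'(p_a)$ for all such $g$. Admissible vectors exist: take $0$ if $p_a<0$ and $e_a$ if $p_a>0$. Let $m_a$ be the infimum of $\sum_ic_i^aq_{\mathsf I[a\to i]}$ over them.

If $m_a$ is finite, separation gives $\big((q_{\mathsf I[a\to i]})_i,m_a\big)\in\mathcal C_a$. Here, a dual vector with zero last coordinate cannot separate, because its positive multiples can be added to any admissible vector. It therefore suffices to prove, for all admissible choices, that

$$\sum_{a\in\mathsf I}\sum_ic_i^aq_{\mathsf I[a\to i]}\ge\theta q_{\mathsf I}.\tag{6}$$

*Step 2: spectral factorization.* The function

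$$r_a(t)=\sum_ic_i^a\frac{p_i}{p_i+t}-\frac{tp_a}{(p_a+t)^2}$$

is nonnegative for $t>0$. Over the denominator $(p_a+t)^2\prod_{\mathsf F}(p_i+t)$, its numerator has degree at most $|\mathsf F|+1$. This numerator therefore equals $|M(\mathrm i\sqrt t)|^2$ for a real polynomial $M$ of degree at most $|\mathsf F|+1$. Expand

$$\frac{M(\sigma)}{(p_a-\sigma^2)\prod_{\mathsf F}(\sqrt{p_i}-\sigma)}=\frac{\alpha_ap_a+\beta_a\sigma}{p_a-\sigma^2}+\sum_{i\in\mathsf F}\frac{u_i^a\sqrt{p_i}}{\sqrt{p_i}-\sigma},$$

with real coefficients. Taking $\sigma=\mathrm i\sqrt t$ gives

$$r_a(t)=\Big(\frac{\alpha_ap_a}{p_a+t}+\sum_{\mathsf F}\frac{u_i^ap_i}{p_i+t}\Big)^2+t\Big(\frac{\beta_a}{p_a+t}+\sum_{\mathsf F}\frac{u_i^a\sqrt{p_i}}{p_i+t}\Big)^2.\tag{7}$$

Comparing the double poles at $t=-p_a$ yields $\beta_a^2=p_a(\alpha_a^2-1)$.

*Step 3: a test matrix.* For $T>0$ and $i\in\mathsf F$, set $\alpha_i=T$ and $\beta_i=T\sqrt{p_i}$. Define

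$$X=\alpha\alpha^\top+\sum_{i\in\mathsf F}e_ie_i^\top,\qquad Y=\beta\beta^\top .$$

Then $Y_{ii}=p_i(X_{ii}-1)$ for every $i$. Since the nodes are distinct, we can solve

$$A_{ii}=-X_{ii},\qquad A_{ij}+A_{ji}=-2X_{ij},\qquad p_iA_{ij}+p_jA_{ji}=-2Y_{ij}\quad(i\ne j).$$

The solution has $X(A)=X$ and $Y(A)=Y$, so $A\in\mathcal A(P)$.

Put $v_a=e_a+T^{-1}\sum_{\mathsf F}u_i^ae_i$ and let $T\to\infty$. By (4) and (7), $-v_a^\top g_t(P)Av_a\to\sum_ic_i^ag_t(p_i)$. The functions $t\mapsto g_t(p_i)$ are linearly independent, so

$$-(v_a)_i(Av_a)_i\to c_i^a,\qquad i\in\mathsf F\cup\{a\}.\tag{8}$$

*Step 4: a test volume.* Let $\xi=\bigwedge_{a\in\mathsf I}v_a$. The coordinates of $Av_a$ are $O(1)$ in $\mathsf I$ and $O(T)$ in $\mathsf F$. Expanding minors gives the following.

- We have $\xi_{\mathsf I}=1$ and $(A^{[k]}\xi)_{\mathsf I}=\sum_a(Av_a)_a$.
- For $\mathsf J=\mathsf I[a\to i]$ with $i\in\mathsf F$, we have $\xi_{\mathsf J}=\pm(v_a)_i$ and $(A^{[k]}\xi)_{\mathsf J}=\pm(Av_a)_i+O(T^{-1})$, with the same sign.
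- For every other $\mathsf J$, we have $\xi_{\mathsf J}=O(T^{-2})$ and $(A^{[k]}\xi)_{\mathsf J}=O(1)$.

By (8), the inequality $-\xi^\top QA^{[k]}\xi\ge\theta\,\xi^\top Q\xi$ tends to (6). ∎

For the converse direction, let $E=x\partial_x+y\partial_y$.

**Lemma 3.** *Let $k=2$, with repeated nodes allowed, and let $q(x,y)$ be symmetric and smooth near all pairs of nodes. Suppose that, for each node $y$, some $g_y\in\mathcal P$ is regular at all nodes and has the same values and first derivatives there as $q(\cdot,y)$. If $q>0$ and $Eq\ge\theta q$ at $(p_i,p_j)$ for all $i\ne j$, then $\theta(P)\ge\theta$.*

*Proof.* On $\mathbb R^n\otimes\mathbb R^n$, let

$$\widehat Q=\operatorname{diag}\big(q(p_i,p_j)\big)=\sum_jg_{p_j}(P)\otimes e_je_j^\top .$$

Apply (5) in each factor. The symmetric part of $\widehat Q(A\otimes I+I\otimes A)$ is then at most $-\operatorname{diag}(Eq(p_i,p_j))$. Restriction to antisymmetric tensors gives (3). ∎

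### C. Proof of Theorem 1

*Sufficiency.* Suppose the positive nodes coincide, and let $A\in\mathcal A(P)$. On their eigenspace, which has dimension $n-k+1$, the condition $Y(A)\succeq0$ gives $v^\top X(A)v\ge|v|^2$. So the $k$-th smallest eigenvalue of $X(A)\succeq0$ is at least $1$. Hence $X(A)^{[k]}\succeq I$.

*Necessity.* Suppose that $\theta(P)=1$ and that two positive nodes differ. By Lemma 1 we may assume $k=2$, $n=3$, $p_1<0<p_2<p_3$, and that a diagonal $Q$ has margin $1$.

Apply Lemma 2 with $\mathsf I=\{1,j\}$ for $j=2,3$. Since $p_1g_1'(p_1)\le0$ and $p_jg_j'(p_j)\le q_{1j}$, both inequalities are equalities. Thus $g_1$ is constant and $g_j$ is proportional to $x$. The first fact gives $q_{12}=q_{23}=q_{13}$. The second gives $q_{12}/p_2=q_{13}/p_3$, a contradiction. ∎

## VI. Proof of Theorem 2

By Lemma 1 it suffices to treat $k=3$ and $n=12$. Let $y_j=3^j$. All indices in this section run over $-2,\dots,2$. Take a diagonal $Q$ with margin $\theta=\theta(P)$, and label its entries by nodes.

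Apply Lemma 2 to the set $\{-1,-a,y_j\}$. The positive node gives a function $\tilde g_j\in\mathcal P$ equal to $q_{\{-1,-a,y\}}$ at all ten positive nodes $y$. Write $\tilde g=\tilde g_0$. For $\alpha\in\{1,a\}$, the node $-\alpha$ gives $g_{\alpha,j}\in\mathcal P$ with

$$g_{\alpha,j}(-\alpha)=\tilde g(y_j),\qquad g_{\alpha,j}(y_i)=g_{\alpha,i}(y_j)\quad(i\ne j).\tag{9}$$

With $\ell_{\alpha,j}=\alpha g_{\alpha,j}'(-\alpha)\ge0$, we have

$$\theta\,\tilde g(y_j)\le y_j\tilde g_j'(y_j)-\ell_{1,j}-\ell_{a,j}.\tag{10}$$

We show that, on a weighted average, each of the two losses cancels at least half of the gain $y_j\tilde g_j'(y_j)$.

*Lower bound on the losses.* Let $D(t)=\prod_i(t+y_i)$ and $w_j=y_j^2/\big(|D'(-y_j)|(\alpha+y_j)^2\big)$. Consider the following variants of Lupaş's rational Bernstein functions [12], with their partial fractions:

$$r_j(t)=\frac{w_j\,t^{j+2}(t+y_j)}{D(t)(t-\alpha)^2}=\frac{\alpha\lambda_j(\alpha)}{(t-\alpha)^2}+\frac{b_j(\alpha)}{t-\alpha}+\sum_i\frac{c_{ij}}{t+y_i}.$$

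The sign of $D'(-y_i)$ is $(-1)^i$, so

$$c_{ij}=(-1)^{i+j}3^{ij}w_iw_j(y_j-y_i)=-c_{ji}.$$

Since $r_j(t)=O(t^{-2})$, we have $b_j+\sum_ic_{ij}=0$. In particular $\sum_jb_j(\alpha)=0$.

For every $g\in\mathcal P$ regular at $-\alpha$,

$$\lambda_j(\alpha)\,\alpha g'(-\alpha)-b_j(\alpha)g(-\alpha)-\sum_ic_{ij}g(y_i)\ge0,$$

because the left side equals $t\,r_j(t)$ for $g=g_t$. Take $g=g_{\alpha,j}$ and sum over $j$. The double sum vanishes by (9), leaving

$$\sum_j\lambda_j(\alpha)\ell_{\alpha,j}\ge\sum_jb_j(\alpha)\tilde g(y_j).\tag{11}$$

*Upper bound on the gain.* At $\alpha=1$,

$$\lambda_j=\frac{w_j(1+y_j)}{D(1)},\qquad b_j=\lambda_j\Big(j-\frac12+\frac1{1+y_j}\Big).$$

After multiplying all $r_j$ by one positive constant, these numbers are

$$(\lambda_j)=(135,\,1500,\,3250,\,1500,\,135),\qquad(b_j)=(-216,\,-1125,\,0,\,1125,\,216).$$

We claim that

$$\sum_j\lambda_jy_jg'(y_j)\le\frac{39}{20}\sum_jb_jg(y_j),\qquad g\in\mathcal P.\tag{12}$$

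For $g=g_t$ and $z=t+1/t\ge2$, pairing $j$ with $-j$ gives

$$\sum_jb_jg(y_j)=\frac{3000}{z+10/3}+\frac{1920}{z+82/9},$$

$$\sum_j\lambda_jy_jg'(y_j)=\frac{3250}{z+2}+\frac{5000z+6000}{(z+10/3)^2}+\frac{1230z+540}{(z+82/9)^2}.$$

Put $\zeta=4/(3z+10)\in(0,1/4]$ and $\zeta'=16\zeta/(3+13\zeta)$. The right side of (12) minus the left side, multiplied by $z+2$, equals

$$(1-\zeta)(850+8000\zeta)+(1-\zeta')(2514+1500\zeta')-3250$$
$$=\frac{1026+\zeta(24570-89946\zeta)+\zeta^3(584350-1352000\zeta)}{(3+13\zeta)^2}.$$

Each of the three terms in the numerator is positive for $0<\zeta\le1/4$. This proves (12).

By concavity, $\tilde g_j'(y_j)$ is at most the chord slope of $\tilde g_j$ on $[0.99y_j,y_j]$. This is also the chord slope of $\tilde g$. It is at most $\tilde g'(y_j)/0.99$, as one checks on $g_t$. With $\Sigma=\sum_jb_j\tilde g(y_j)\ge0$, inequality (12) therefore gives

$$\sum_j\lambda_jy_j\tilde g_j'(y_j)\le1.97\,\Sigma.\tag{13}$$

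*Conclusion.* The sums $B_j(\alpha)=\sum_{i\ge j}b_i(\alpha)$, for $j=-1,\dots,2$, are positive at $\alpha=1$. Take $a$ so close to $1$ that $\lambda_j(a)\le1.01\lambda_j(1)$ and $B_j(a)\ge0.99B_j(1)$. This requirement does not depend on $Q$.

Since $\tilde g$ is nondecreasing, summation by parts gives $\sum_jb_j(a)\tilde g(y_j)\ge0.99\,\Sigma$. Hence (11) yields

$$\sum_j\lambda_j\ell_{1,j}\ge\Sigma,\qquad\sum_j\lambda_j\ell_{a,j}\ge0.98\,\Sigma .$$

By (10) and (13), $\theta\sum_j\lambda_j\tilde g(y_j)\le-0.01\,\Sigma\le0$. Thus $\theta=0$. ∎

## VII. Proof of Theorem 3

By Lemma 1, $\theta_{n,2}$ is nonincreasing in $n$, and it is at most $1$. It suffices to prove the lower bound for large $n$ and the upper bound for large even $n$.

### A. Lower bound

Scale $P$ so that its negative node is $-1$. We construct a function $q$ with a small positive rate. Its sections need not be Pick functions, but we repair them without changing their data at the nodes.

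*Step 1: a scale at which the nodes are sparse.* Let $h=(\log n)/n$, $Z(x)=\sqrt{x+2}$ and $Z_i=Z(p_i)$. Define

$$W(\rho)=\sum_{i=1}^n\frac{4\rho Z_i}{\rho^2+Z_i^2}.$$

Then $\int_0^\infty W(\rho)\,d\rho/\rho=2\pi n$ and $|\rho W'|\le W$. By averaging, there is $T\in[n^{1/8},n^{1/4}]$ such that

$$W(\rho)\lesssim1/h\qquad\text{for }T/4\le\rho^2\le5T.\tag{14}$$

Note that $hT^2\to0$. Put $b=c_1hT$ and $a=c_2b$, where $c_1,c_2\in(0,1)$ are absolute constants fixed below. With $s=x+y$ and $s'=1/x+1/y$, define

$$\Delta=s+4+\frac{Z(x)Z(y)}T,\qquad\psi(x)=\log\frac{x+T}{x+2T},$$

$$U=1+\frac s4-\frac{s^2}{96\Delta}-a^2\big(\psi(x)+\psi(y)\big),\qquad q=\frac U{1+s'/4}.$$

At pairs of nodes we have $s\ge-2$, $\Delta\ge s+4\ge|s|$ and $-1\le\psi<0$. Hence $0<U\lesssim s+4$ and $q>0$ there.

*Step 2: the rate.* We have $Eq/q=(E+\vartheta)U/U$, where $\vartheta=s'/(4+s')$ satisfies $|\vartheta|\le1$. Since $|E\Delta|\le\Delta$,

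$$\Big|(E+\vartheta)\frac{s^2}{96\Delta}\Big|\le\frac{s^2}{24(s+4)}.$$

The terms containing $\psi$ contribute at most $4a^2$ in absolute value.

If $x,y>0$, then $ss'\ge4$, and so

$$(E+\vartheta)(1+s/4)=\frac{s+4}4\Big(\frac s{4+s}+\frac{s'}{4+s'}\Big)\ge\frac{s+4}{12}.$$

Thus $Eq/q\gtrsim1$ in this case.

If $x=-1$ and $y>0$, then $\vartheta=(1-y)/(3y+1)$ and $(E+\vartheta)(1+s/4)=s^2/(6s+8)$. Therefore

$$(E+\vartheta)U\ge\frac{s^2}{8(s+4)}+a^2\Gamma(y),\qquad\Gamma(y)=\psi'(-1)-y\psi'(y)-\vartheta\big(\psi(-1)+\psi(y)\big).$$

For $s\ge1$ this again gives $Eq/q\gtrsim1$. For $|s|\le1$, use $|\Gamma'|\lesssim1$ and

$$\Gamma(1)=\frac2{T^2-1}-\frac2{4T^2-1}\ge T^{-2}.$$

Since $aT\to0$, we obtain

$$(E+\vartheta)U\ge\frac{s^2}{40}+\frac{a^2}{T^2}-Ca^2|s|\ge\frac{a^2}{T^2}-10C^2a^4\ge\frac{a^2}{2T^2}.$$

Hence $Eq/q\gtrsim a^2/T^2\asymp h^2$ at all pairs $(p_i,p_j)$ with $i\ne j$.

*Step 3: repairing the sections.* Fix a node $y$. The function $U(\cdot,y)$ is holomorphic off $(-\infty,-2]$. Indeed, $\Delta$ is a quadratic in $Z(x)$ with positive coefficients, so it has no zero with $\operatorname{Re}Z(x)\ge0$.

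On the upper side of the cut write $x=-t$ and $\rho=\sqrt{t-2}$, so that $Z(x)=\mathrm i\rho$. Then

$$\operatorname{Im}U=\frac{s^2\omega(t)}{96}-\pi a^2\mathbf 1_{(T,2T)}(t),\qquad\omega(t)=\frac{\rho Z(y)}{T|\Delta|^2}.$$

Suppose first that $y\notin[T/2,4T]$. For $t\in(T,2T)$ we have $|s|\gtrsim T+y$ and $|\Delta|\lesssim|s|$. Thus $s^2\omega\gtrsim T^{-1/2}$, while $a^2=o(T^{-1/2})$. So $G=U(\cdot,y)$ has $\operatorname{Im}G\ge0$ on the cut.

Suppose now that $y\in[T/2,4T]$. Put $G=U(\cdot,y)+N$, where

$$N(x)=\frac{b^2}{96}\,\frac{Z(x)Z(y)}{T\Delta^2}\,\beta(Z(x))\prod_{i=1}^n\Big(\frac{Z(x)-Z_i}{Z(x)+Z_i}\Big)^2 .$$

Here $\beta(Z)$ is either $\pm1$ or $\pm(\zeta-Z)/(\zeta+Z)$ with $\zeta>0$. These choices realize every phase at a given point $\mathrm i\rho$. Select the one for which $\arg N=\pi/2$ at $t=y$.

The function $N$ is real on $(-2,\infty)$ and vanishes to second order at every node. On the cut, $|N|=b^2\omega/96$.

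For $|t-y|\le1$, we have $|\partial_t\arg N|\lesssim1/(hT)$. Indeed, the product contributes $W(\rho)/(2\rho^2)$, which is controlled by (14). The factor $\beta$ contributes $O(1/T)$. The factor $\Delta^{-2}$ contributes $O(1)$, because $\operatorname{Im}\Delta\gtrsim1$ and $|\partial_t\Delta|\lesssim1$.

For small $c_1$, it follows that $\operatorname{Im}N\ge|N|/2$ when $|s|\le2b$. When $|s|\ge2b$, we use $\operatorname{Im}N\ge-|N|$. In both cases,

$$\operatorname{Im}G\ge\frac{(s^2+b^2)\,\omega(t)}{192}-\pi a^2\mathbf 1_{(T,2T)}(t).$$

On $(T,2T)$ we have $\omega\gtrsim1/(1+s^2)$, so the first term is $\gtrsim b^2$. A small $c_2$ therefore makes $\operatorname{Im}G\ge0$ on the whole cut.

*Step 4: conclusion.* In both cases $G(x)=\frac{23}{96}x+O(|x|^{1/2})$ at infinity, and $\operatorname{Im}G$ is bounded near $-T$ and $-2T$. The Phragmén–Lindelöf principle gives $\operatorname{Im}G\ge0$ in the upper half-plane. Hence $G$ increases on $(-2,\infty)$. It is positive on $[-1,\infty)$, because $G(-1)=U(-1,y)>0$.

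Let $\tau=y/(4y+1)\in(0,1/3]$. The Nevanlinna representation of $G$ gives a measure $\nu\ge0$ such that

$$g_y(x):=\frac{G(x)}{1+s'/4}=\frac{4\tau xG(x)}{x+\tau}=4\tau x\Big(\frac{G(-\tau)}{x+\tau}+\frac{23}{96}+\int_{[2,\infty)}\frac{d\nu(t)}{(t-\tau)(x+t)}\Big).$$

So $g_y\in\mathcal P$ is regular at $-1$, and it matches $q(\cdot,y)$ to first order at all nodes. Lemma 3 gives $\theta(P)\gtrsim h^2$. ∎

### B. Upper bound

Let $n=2m+2$, $h=14(\log m)/m$ and $v_j=jh$ for $j\in\mathbb Z$. Take the nodes $-1$ and $e^{v_j}$, $|j|\le m$. We show that $\theta=\theta(P)\lesssim h^2$. As in Section VI, we pair symmetric data with antisymmetric coefficients.

*Step 1: logarithmic data.* Take a diagonal $Q$ with margin $\theta$, scaled so that $q_{\{-1,1\}}=1$. Apply Lemma 2 to $\{-1,e^{v_j}\}$. It gives $\tilde g_j$ for the positive node and $g_j$ for the negative one. Set

$$\varphi_j(u)=\log\tilde g_j(e^u),\quad\varphi=\varphi_0,\quad\Phi_j(u)=\log g_j(e^u),\quad\ell_j=\frac{g_j'(-1)}{g_j(-1)}.$$

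For $|i|,|j|\le m$ we have $\varphi_j(v_i)=\varphi(v_i)=\log g_i(-1)$, and

$$\Phi_j(v_i)=\Phi_i(v_j),\qquad\theta\le\varphi_j'(v_j)-\ell_j.\tag{15}$$

The functions $\varphi_j,\Phi_j$ are holomorphic on $|\operatorname{Im}u|<\pi$, with imaginary part bounded by $\pi$. Their derivatives are therefore $O(1/(\pi-|\operatorname{Im}u|))$. On $\mathbb R$, the first derivatives lie in $[0,1]$ and the third derivatives are uniformly bounded. In particular $0\le\ell_j\le1$, and central differences give

$$\varphi_j'(v_j)=\varphi'(v_j)+O(h^2),\qquad|j|<m.\tag{16}$$

Define

$$\kappa(u)=\frac1{4\cosh^2(u/2)},\quad\tilde\kappa(\tau)=\frac1{4\sinh^2(\tau/2)},\quad K(\tau,u)=\frac{e^\tau}{e^\tau-1}-\frac{e^\tau}{e^\tau+e^u}.$$

Let $\Xi_j=\{\tau\in\mathbb R:g_j(-e^\tau)<0\}$, which avoids a neighborhood of $0$. The zeros and poles of $g_j$ are simple and interlace on $(-\infty,0]$. Factoring $g_j$ therefore gives

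$$\Phi_j(u)=\varphi(v_j)+\int_{\Xi_j}K(\tau,u)\,d\tau,\qquad\ell_j=\int_{\Xi_j}\tilde\kappa(\tau)\,d\tau.\tag{17}$$

Since $|K(\tau,0)|\le2\tilde\kappa(\tau)$, we get $|\Phi_j(0)|\le|v_j|+2$.

*Step 2: a positive kernel.* We use a meromorphic analogue of the Fejér–Korovkin kernel [13]. With $d_l=(2l+1)\pi^2/(2h)$, set

$$F(z)=\sum_{l\ge0}\frac{2z\cosh d_l}{z^2+\sinh^2d_l},\qquad\lambda(s)=h^3\,\frac{1+F\big(\cos\frac{\pi s}{2h}\big)/F(1)}{(\cosh s-\cosh2h)^2}.$$

Pairing terms shows that

$$F\Big(\cos\frac{\pi s}{2h}\Big)=\sum_{l\in\mathbb Z}\sec\frac{\pi\big(s+(2l+1)\pi\mathrm i\big)}{2h}.$$

Hence $\lambda$ is even and $2\pi\mathrm i$-periodic. Its numerator vanishes to second order at $\pm2h$. So its only poles are simple ones, at $\pi\mathrm i+h(2\mathbb Z+1)$ modulo $2\pi\mathrm i$. For small $h$, $F$ is odd and increasing on $[-1,1]$, so $\lambda\ge0$ on $\mathbb R$.

Termwise comparison gives $|F(z)|\le2|z|F(1)$ for $|z|\le\frac12\sinh d_0$. Thus $|1+F(\cos\frac{\pi s}{2h})/F(1)|\le3e^{\pi|\operatorname{Im}s|/(2h)}$ for $|\operatorname{Im}s|\le1$. Using the maximum principle on $|s|\le4h$, we obtain

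$$|\lambda(s)|\lesssim\frac{h^3e^{-2|\operatorname{Re}s|}}{\min\{1,|\operatorname{Re}s|+h\}^4}\qquad(|\operatorname{Im}s|\le h),\tag{18}$$

$$|\lambda(s)|\lesssim e^{\pi/(2h)}e^{-2|\operatorname{Re}s|}\qquad(|\operatorname{Im}s|=1).\tag{19}$$

Since $\lambda(0)\asymp1/h$, it follows that

$$h\sum_{|j|\le m}\lambda(v_j)\asymp1,\qquad\int_{\mathbb R}s^2\lambda(s)\,ds\lesssim h^2.\tag{20}$$

*Step 3: a residue identity.* Let

$$\Lambda_j(u)=\lambda(u-v_j+\pi\mathrm i)\big(\kappa(u)+\kappa(v_j)\big),\qquad c_{ij}=\operatorname*{Res}_{u=v_i}\Lambda_j(u).$$

Since $u\mapsto\lambda(u+\pi\mathrm i)$ is even, $c_{ij}=-c_{ji}$. For fixed $h$ and $j$, we have $c_{ij}=O(e^{-2|v_i|})$. The function $\Lambda_j$ decays at the same rate on the vertical segments $\operatorname{Re}u\in v_j+2h\mathbb Z$. This justifies the sums and contour integrals below.

For real $\tau\ne0$, the functions $\Lambda_j$ and $\Lambda_jK(\tau,\cdot)$ are $2\pi\mathrm i$-periodic, so their residues in a period strip sum to zero. Near $\pi\mathrm i$, we have $\kappa(u)=-(u-\pi\mathrm i)^{-2}+O(1)$. Apart from the poles at the $v_i$, the residues are as follows.

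- $\Lambda_j$ has residue $\lambda'(v_j)$ at $\pi\mathrm i$.
- $\Lambda_jK(\tau,\cdot)$ has residue $\lambda(v_j)\tilde\kappa(\tau)$ at $\pi\mathrm i$, and residue $\lambda(\tau-v_j)(\kappa(v_j)-\tilde\kappa(\tau))$ at $\tau+\pi\mathrm i$.

Put $S_j=\sum_{i\in\mathbb Z}c_{ij}\Phi_j(v_i)$. Inserting (17) yields

$$\lambda(v_j)\big(\varphi'(v_j)-\ell_j\big)=S_j+(\lambda\varphi)'(v_j)+\int_{\Xi_j}\lambda(\tau-v_j)\big(\kappa(v_j)-\tilde\kappa(\tau)\big)d\tau.\tag{21}$$

We apply $h\sum_{|j|\le m}$ and bound each term on the right from above by $O(h^2)$.

*Step 4: the integral term.* We have $1/\kappa(v)=2\cosh v+2$ and $1/\tilde\kappa(v+s)\le2e^{|s|}\cosh v-2$. Hence $\kappa(v)-\tilde\kappa(v+s)\le|s|e^{-|v|}$. Moreover, this difference can be positive only if $e^{-|v|}<(e^{|s|}-1)/2$. Summing a geometric series gives

$$h\sum_j\big(\kappa(v_j)-\tilde\kappa(v_j+s)\big)_+\lesssim|s|\min\{1,e^{|s|}-1\}\lesssim s^2 .$$

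By (20), the integral terms contribute at most $O(h^2)$.

*Step 5: the derivative term.* Shift the Fourier integral to $|\operatorname{Im}s|=1$ and use (19). The transform of $(\lambda\varphi)'$ at frequency $\xi$ is then $O(|\xi|e^{-|\xi|}e^{\pi/(2h)})$. Poisson summation gives

$$\Big|h\sum_{j\in\mathbb Z}(\lambda\varphi)'(v_j)\Big|\lesssim h^{-1}e^{-3\pi/(2h)}\lesssim h^2 .$$

By (18) and Cauchy's estimate, the terms with $|j|>m$ also total $O(h^2)$.

*Step 6: the sum of the $S_j$.* The symmetry in (15) is available only for $|i|\le m$, so we introduce the cutoff

$$\chi(u)=\prod_{l>m}\tanh\frac{v_l-u}4\,\tanh\frac{v_l+u}4 .$$

For $|\operatorname{Im}w|\le\pi/4$, we have $|\tanh w|\le1$ and $|1-\tanh w|\le2e^{-2\operatorname{Re}w}$. Also $e^{-mh/2}=m^{-7}\le h^7$. Hence $\chi$ is holomorphic on $|\operatorname{Im}u|<\pi$, with

$$|\chi(u)|\le1,\qquad|1-\chi(u)|\lesssim h^6e^{|\operatorname{Re}u|/2}.$$

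It vanishes at $v_i$ for $|i|>m$. By (15) and antisymmetry of $c_{ij}$,

$$\sum_{|j|\le m}\sum_{i\in\mathbb Z}c_{ij}\chi(v_i)\chi(v_j)\Phi_j(v_i)=0 .$$

Consequently,

$$\sum_{|j|\le m}S_j=\sum_{|j|\le m}\frac1{2\pi\mathrm i}\oint\Lambda_j(u)\big(1-\chi(u)\chi(v_j)\big)\Phi_j(u)\,du,$$

where the contour is the boundary of the strip $|\operatorname{Im}u|\le\pi-h$. On it, write $s=\operatorname{Re}u-v_j$. We have $|\kappa(u)|\lesssim h^{-2}e^{-|\operatorname{Re}u|}$. So, by (18) and Step 1, the three factors of the integrand are bounded by constant multiples of

$$h^{-3}e^{-|s|-|v_j|},\qquad h^6e^{(|s|+|v_j|)/2},\qquad h^{-1}(1+|s|+|v_j|).$$

The $j$-th integral is therefore $O\big(h^2(1+|v_j|)e^{-|v_j|/2}\big)$, and $|h\sum_jS_j|\lesssim h^2$.

*Step 7: conclusion.* Steps 4–6 and (21) give

$$h\sum_{|j|\le m}\lambda(v_j)\big(\varphi'(v_j)-\ell_j\big)\lesssim h^2 .$$

By (16), replacing $\varphi'(v_j)$ with $\varphi_j'(v_j)$ costs $O(h^2)$. The two end indices are harmless because $h\lambda(v_{\pm m})\lesssim h^4$. Now (15) and (20) yield $\theta\lesssim h^2\asymp(\log n/n)^2$. ∎

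## VIII. Conclusions

The generalized Lyapunov conditions of [1] define a non-quadratic Lyapunov function for volumes, and they certify systems that no constant quadratic compound metric certifies. In the worst case, such a metric retains a fraction of order $(\log n/n)^2$ of the rate gap when $k=2$, and none of it when $k\ge3$ and $n\ge k+9$. Infeasibility of the compound LMI is therefore no reason to skip the smaller test.

These are worst-case statements about constant quadratic metrics. We have not determined $\theta_{n,k}$ for $3\le k<n<k+9$, where we only showed $\theta_{n,k}<9/10$.

## Appendix

### A. Proof of Proposition 1

The first claim follows from the Courant–Fischer theorem, since $P$ has exactly $k-1$ negative eigenvalues.

Let $M$ be the transition matrix over $[0,t]$. Integrating (2) gives, for all $v$,

$$|Mv|\le e^{\mu_0t}|v|,\qquad(Mv)^\top P(Mv)\le e^{2\mu_1t}v^\top Pv .$$

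Write $\Psi=\Psi(0)$. Choose a unit vector $v\in\operatorname{range}\Psi$ such that $Mv$ attains the maximum in $V(M\Psi)$. Complete $v$ to an orthonormal basis of $\operatorname{range}\Psi$. Hadamard's inequality gives

$$\det\big((M\Psi)^\top M\Psi\big)\le e^{2(k-1)\mu_0t}|Mv|^2\det(\Psi^\top\Psi).$$

Multiply by the positive number $(Mv)^\top P(Mv)/|Mv|^2$. This yields

$$V(M\Psi)\le e^{2((k-1)\mu_0+\mu_1)t}\det(\Psi^\top\Psi)\,v^\top Pv\le e^{2((k-1)\mu_0+\mu_1)t}\,V(\Psi).\qquad∎$$

### B. Proof of Proposition 2

1) By compactness, there is $\varepsilon>0$ with $A(x)+\varepsilon I\in\mathcal A(P)$ for all $x\in\mathcal S$. A matrix $Q$ of margin $\theta(P)$ then certifies the rate $k\mu_0-(\theta(P)+k\varepsilon)(\mu_0-\mu_1)$, which is negative.

2) Let $\theta'=k\mu_0/(\mu_0-\mu_1)>\theta(P)$. For a matrix $J$, the inequality

$$QJ^{[k]}+(J^{[k]})^\top Q\preceq0\tag{22}$$

is (3) with $\theta=\theta'$ for the corresponding $A$. By Lemma 1 and density, no $Q\succeq0$ of trace one satisfies (22) for all solutions $J$ of (2). By compactness, finitely many solutions $J_1,\dots,J_N$ already exclude every such $Q$.

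Let $J_*$ be diagonal, with entries $\mu_1/2$ at negative nodes and $2\mu_1$ at positive nodes. It is negative definite and solves (2). The solutions of (2) form an open convex set. Choose a smooth path $H(s)$ in this set that equals $J_*$ for large $|s|$ and passes through each $J_l$ with zero velocity.

Define $f(0)=0$ and $f(x)=H(\varepsilon\log|x|)\,x$ for $x\ne0$. This field is smooth, and

$$\frac{\partial f}{\partial x}(x)=H(\varepsilon\log|x|)+\varepsilon H'(\varepsilon\log|x|)\frac{xx^\top}{|x|^2}.$$

For small $\varepsilon>0$, the Jacobian is bounded, satisfies (2) everywhere, and takes all the values $J_1,\dots,J_N$. Since $f(x)=J_*x$ for large $|x|$, every sufficiently large closed ball centered at the origin is forward invariant. On such a ball, (22) has no common solution $Q\succ0$. ∎
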